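# Polynomial-Time Algorithms for Fixed-Rank Block Constrained Quadratic Problems and for Sums of Algebraic Functions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximizing a convex quadratic form over a product of Euclidean balls is NP-hard, but in robust estimation the form has a small rank $r$. For every fixed $r\ge2$ we find an $\epsilon$-optimal point in time $n^{r-1}$ times a polynomial in $\log(n/\epsilon)$ and the bit length of the entries, where $n$ is the number of variables. The obstacle in this problem is a sum of many algebraic functions, whose degree is exponential, and we then remove this obstacle in general. Consider an expression of fixed depth in a fixed number of variables, built from bounded semialgebraic functions by arbitrarily long sums, suprema, infima and integrals. We approximate it uniformly within $\epsilon$ by one semialgebraic function, in time polynomial in $\log(1/\epsilon)$ and the input length, with degrees written in unary. Neither convexity nor continuity is required. It follows that constrained polynomial programs on a box whose interaction graphs have bounded treedepth can be solved in polynomial time in the same sense, with exact feasibility. Unless P = NP, no other subgraph-closed class of graphs has this property.

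## 1 Introduction

Our starting point is the block constrained quadratic problem

$$\begin{aligned}\max_{x_i\in\mathbb R^{n_i},\ i=1,\dots,m}\ &\Big\|\sum_{i=1}^m A_ix_i\Big\|^2\\ s.t.\quad&\|x_i\|\le1,\quad i=1,\dots,m,\end{aligned}\tag{PN}$$

where $A_i\in\mathbb R^{r\times n_i}$ and $n=\sum_i n_i$. Shtern and Ben-Tal [19] studied it as a common model for MAX-CUT, complex unimodular programming and the worst-case error of a linear filter. The problem is NP-hard, and its SDP relaxation gives a $2/\pi$ approximation [18].

They observed that in the estimation problem $m$ grows with the horizon, while $r$ is the dimension of the state and stays constant. For $r=2$ they gave a method that solves $O(1/\epsilon)$ conic programs, and they noted that it does not scale well with the rank. This leaves a basic question: *can (PN) be solved in time polynomial in the input length and $\log(1/\epsilon)$ when $r$ is fixed?*

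For scalar blocks the answer is classical, since it suffices to enumerate the $O(n^{r-1})$ vertices of a zonotope [1, 11]. Kyrillidis and Karystinos [14] extended this to complex variables with finitely many phases, at a cost polynomial in the number of phases. Discretizing the balls in this way costs a power of $1/\epsilon$.

By duality, (PN) is the maximization of a sum of $m$ square roots in $r$ variables. Real algebraic geometry handles a fixed number of variables in polynomial time [2, 7], but such a sum can have algebraic degree $2^m$. The same difficulty arises whenever many small subproblems share a few variables, because each subproblem contributes an algebraic value function.

The closest general result that we know is due to Vigneron [21]. It is an approximation scheme for sums of nonnegative algebraic functions of constant description complexity, and it is polynomial in $1/\epsilon$. Bienstock and Muñoz [3] treat polynomial programs of bounded treewidth, again at a cost polynomial in $1/\epsilon$, and allow small violations of the constraints. Sums of rational functions are studied in [5]. Volumes of semialgebraic sets are computed to high precision in [15], where the complexity is analyzed for a fixed set. Polynomial algorithms for block structures are known in integer programming [13] and in two-stage mixed-integer quadratic programming [9].

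In this paper we answer the question above and show that the answer is an instance of a general principle.

- For fixed $r\ge 2$, problem (PN) is solved in time $n^{r-1}$ up to a factor polynomial in $\log(n/\epsilon)$ and the bit length of the entries (Theorem 4.1). This is the exponent of zonotope enumeration, now for blocks of any size. For a fixed state dimension, it gives a polynomial algorithm for the minimax linear filter (Corollary 4.2).
- Our main result, Theorem 5.5, is an approximate elimination theorem. With the number of variables and the nesting depth fixed, long sums, suprema, infima and integrals of bounded semialgebraic functions can all be eliminated. The error is at most $\epsilon$ at every point, and the time is polynomial in the input length and $\log(1/\epsilon)$. The functions may change sign, be discontinuous and have growing degrees, which are written in unary.
- Polynomial programs on a box with bounded treedepth are solved in polynomial time to additive accuracy $\epsilon$, with exact feasibility (Theorem 6.1). Unless P = NP, this characterizes the tractable subgraph-closed classes of interaction graphs (Corollary 6.3).

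The analytic ideas behind the main theorem come from the theory of smooth parametrizations. Geometric meshes around singularities are used by Yomdin [22]. The use of annuli and of omitted values to control arbitrarily small scales is taken from the complex cells of Binyamini and Novikov [4]. Those works bound the number and complexity of charts. We need a polynomial-time construction in the bit model, and we prove the required version directly.

**Paper organization.** Section 2 fixes the model of computation and defines nested expressions. Section 3 describes the applications. Section 4 gives the algorithm for (PN). Section 5 proves the elimination theorem, and Section 6 applies it to sparse polynomial programs. One algebraic lemma is proved in Appendix A.

## 2 Semialgebraic Functions and Nested Expressions

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\epsilon=2^{-L}$ with an integer $L\ge1$. Coefficients are rational and written in binary. Exponents of monomials are written in unary. *Polynomial time* means a number of bit operations polynomial in the input length and $L$. The degree of this polynomial may depend on the parameters declared fixed.

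A set is *explicit* if it is given by a Boolean combination of polynomial equations and inequalities. A function is explicit if its graph is. We use the following standard result (see [7] and [2, Chapters 11 and 14]).

**Fact 2.1.** *For a fixed number of variables, the following can be done in polynomial time.*

*(i) Convert a first-order formula over the reals into an explicit description of the set that it defines.*

*(ii) Compute a cylindrical decomposition adapted to given explicit sets, with an explicit description and a real algebraic sample point for each cell.*

*(iii) Approximate a real algebraic number within $2^{-L}$.*

Thus the sum, product or composition of a *fixed* number of explicit functions is computable in polynomial time. So is the supremum or infimum of a bounded explicit function over one variable. In particular, a bounded explicit function has a computable bound of polynomial bit length.

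Long sums are different. The function $\sum_{i=1}^m\sqrt{u+i}$ has $2^m$ conjugates, so every explicit description of it has exponential length.

**Definition 2.1.** A *nested expression* in $d$ variables is a function on $[0,1]^d$ specified as follows. An expression of depth $0$ is a bounded explicit function. If $E,E',E_1,\dots,E_m$ have depth at most $\kappa$, then

$$\sum_{i=1}^mE_i,\qquad E\cdot E',\qquad \sup_{u_j\in[0,1]}E,\qquad \inf_{u_j\in[0,1]}E,\qquad \int_0^1E\,du_j$$

have depth at most $\kappa+1$. The number $m$ is arbitrary, and variables may be reused in different subexpressions.

The proof of Theorem 5.5 shows that every nested expression is a uniform limit of bounded semialgebraic functions, so the integrals exist. Any rational box can replace $[0,1]^d$ by scaling.

## 3 Some Applications

### 3.1 Low-Rank Objectives over a Product of Balls

Let $\mathcal K=\{\sum_iA_ix_i:\|x_i\|\le1\}$. Its support function is $h(u)=\sum_i\|A_i^Tu\|$, and therefore

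$$\rho:=\sqrt{Opt(PN)}=\max_{u\ne0}\frac{h(u)}{\|u\|}.\tag{1}$$

A unimodular quadratic program with a positive semidefinite matrix of complex rank $s$ is the case $r=2s$, $n_i=2$.

The objective need not be convex. Let $G$ be any polynomial in $r$ variables, and let $\Lambda$ be a Lipschitz constant of $G$ on a box $\mathcal R\supseteq\mathcal K$. Since $\operatorname{dist}(z,\mathcal K)=\max_{\|u\|\le1}(u^Tz-h(u))$, exact penalization gives

$$\max_{z\in\mathcal K}G(z)=\sup_{z\in\mathcal R}\ \inf_{\|u\|\le1}\Big\{G(z)-\Lambda u^Tz+\Lambda\sum_{i=1}^m\|A_i^Tu\|\Big\}.\tag{2}$$

After substituting $u=v/\max\{1,\|v\|\}$ with $v\in[-1,1]^r$, this is a nested expression of depth $2r+1$ in $2r$ variables.

### 3.2 Robust Estimation

Consider the system

$$x_t=F_tx_{t-1}+G_tw_t,\qquad y_t=H_tx_t+v_t,\qquad t=1,\dots,T,$$

with state in $\mathbb R^r$ and rational matrices. The initial state and each $w_t$ and $v_t$ lie in their own centered ellipsoids. Each ellipsoid is given as the image of a unit ball under a nonsingular rational matrix.

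Stack the normalized uncertain vectors into $\xi$, which ranges over a product of $m=2T+1$ balls. Then $x_T=S\xi$ and $(y_1,\dots,y_T)=Y\xi$, where $S$ and $Y$ are computable in polynomial time. The matrix $Y$ has full row rank, because each observation has its own noise. The minimax linear filter solves

$$\min_K\ \mathcal H(K),\qquad \mathcal H(K)=\max_\xi\|(S-KY)\xi\|.\tag{3}$$

The inner problem is an instance of (PN). In [20] the robust tracking problem is treated through an SDP relaxation.

### 3.3 Multistage Problems

A two-stage problem has the form

$$\inf_{u}\Big\{c_1(u)+\mathbb E_\omega\inf_{v}c_2(u,\omega,v)\Big\}.$$

Suppose that the variables lie in boxes and the costs are bounded and explicit. The expectation may be a sum over listed scenarios or an integral against a bounded explicit density. It may also be replaced by an adversarial supremum. If the number of stages and the number of variables in each stage are fixed, the optimal value is a nested expression of fixed depth.

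## 4 Problem (PN) with an Objective of Fixed Rank

Let $r\ge2$ be fixed. Assume that the $A_i$ have integer entries of absolute value at most $2^b$, not all zero. Then $\rho\ge1$, so an additive error in $\rho$ is also a relative error. By symmetry, the maximum in (1) may be taken over the $r$ facets

$$\Phi_l=\{u\in[-1,1]^r:u_l=1\},\qquad l=1,\dots,r.$$

We cut each facet into cells on which $h$ is close to a polynomial of low degree. Let $\delta$ be the largest power of two with $\delta\le2^{-L}/(16n)$. For every column $a$ of $[A_1,\dots,A_m]$ consider the hyperplanes

$$a^Tu=\pm2^j\delta,\qquad j=0,\dots,\lceil\log_2(r2^b/\delta)\rceil.\tag{4}$$

Those that contain the facet or miss it are ignored.

Fix a closed full-dimensional cell of the resulting arrangement. For each column $a$, either $|a^Tu|\le\delta$ throughout the cell, in which case we put $\sigma_a=0$, or $\sigma_a\le|a^Tu|\le2\sigma_a$ throughout the cell for a number $\sigma_a=2^j\delta$. Summing over the columns of $A_i$, define

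$$q_i(u)=\sum_{a:\,\sigma_a>0}(a^Tu)^2,\qquad s_i=\sum_a\sigma_a^2 .$$

On the cell we have $s_i\le q_i\le4s_i$ and $\big|\,\|A_i^Tu\|-\sqrt{q_i(u)}\,\big|\le n_i\delta$.

Write $\sqrt{1-z}=1-\sum_{k\ge1}\gamma_kz^k$. The $\gamma_k$ are positive dyadic rationals with sum $1$. If $s_i=0$, put $p_i=0$. Otherwise let $c_i$ be the power of two with $4s_i\le c_i^2<16s_i$, and put

$$p_i(u)=c_i\Big(1-\sum_{k=1}^N\gamma_k\big(1-q_i(u)/c_i^2\big)^k\Big).\tag{5}$$

On the cell $0\le1-q_i/c_i^2\le15/16$, so $|p_i-\sqrt{q_i}|\le c_i(15/16)^N$. Since $c_i\le4nr2^b$, a common value $N=O(b+L+\log n)$ makes this error at most $\delta$. Hence $p=\sum_ip_i$ has degree at most $2N$ and satisfies

$$|h-p|\le2n\delta\le2^{-L}/8\quad\text{on the cell.}\tag{6}$$

**Algorithm 1** Fixed rank algorithm

1. In each facet $\Phi_l$, construct the arrangement (4) and triangulate its cells using only their vertices.
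2. Traverse the cells along a spanning tree of their adjacency graph, and update $p$ whenever a wall is crossed.
3. On each simplex, compute a maximizer of $p(u)/\|u\|$, and compute the maximal value within $2^{-L}/8$.
4. Round the point with the best computed value to a rational point $u$.
5. Return $x_i=A_i^Tu/\|A_i^Tu\|$ with its entries rounded toward zero, or $x_i=0$ if $A_i^Tu=0$.

**Theorem 4.1.** *For fixed $r\ge2$, Algorithm 1 returns a rational feasible point of (PN) with $\|\sum_iA_ix_i\|\ge\rho-2^{-L}$. Its running time is $n^{r-1}(b+L+\log n)^{O(1)}$, where the last exponent depends only on $r$.*

*Proof.* On the facets $\|u\|\ge1$. By (6) and step 3, the point selected in step 4 satisfies $h(u)/\|u\|\ge\rho-2^{-L}/2$ before it is rounded. The unrounded vectors of step 5 satisfy

$$\Big\|\sum_iA_ix_i\Big\|\ge\frac{u^T\sum_iA_ix_i}{\|u\|}=\frac{h(u)}{\|u\|}.$$

Both $h(u)/\|u\|$ and $\|\sum_iA_ix_i\|$ have Lipschitz constant $O(n2^b)$ on their domains. Rounding to $O(b+L+\log n)$ bits therefore loses at most another $2^{-L}/2$. Rounding toward zero preserves feasibility.

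For the running time, put $\beta=b+L+\log n$. There are $\nu=O(n\beta)$ hyperplanes, counted with their labels $(a,j,\pm)$, in a space of dimension $r-1$. The arrangement and its bottom-vertex triangulation have size $O(\nu^{r-1})$. They are constructed in $O(\nu^{r-1}+\nu\log\nu)$ arithmetic operations on numbers of $O(\beta)$ bits [10, 16].

Crossing a wall changes $\sigma_a$ only for the labels whose hyperplane contains that wall. Each label belongs to $O(\nu^{r-2})$ walls, and the traversal crosses each wall at most twice. So there are $O(\nu^{r-1})$ changes in total.

For each change we update $q_i$ and $s_i$, subtract the old $p_i$ from $p$, and add the new one. These polynomials have $r$ variables, degree $O(\beta)$, and dyadic coefficients of $\beta^{O(1)}$ bits. A change thus costs $\beta^{O(1)}$. By Fact 2.1, step 3 also costs $\beta^{O(1)}$ for each simplex. □

**Corollary 4.2.** *For a fixed state dimension, a rational filter $K$ with $\mathcal H(K)\le\min\mathcal H+2^{-L}$ in problem (3) can be computed in polynomial time.*

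*Proof.* The function $\mathcal H$ is convex. After clearing denominators, Theorem 4.1 evaluates it at any rational point to any accuracy in polynomial time. (If $r=1$, add a zero row.)

The product of the $m$ balls contains the unit ball and lies in the ball of radius $\sqrt m$. Hence

$$\|S-KY\|\le\mathcal H(K)\le\sqrt m\,\|S-KY\|.$$

Comparing with $K=0$ shows that a minimizer satisfies $\|K\|\le(1+\sqrt m)\|S\|/\sigma_{\min}(Y)$, a bound of polynomial bit length. A convex function with such an evaluation oracle can be minimized over a ball, within $2^{-L}$, in oracle-polynomial time [12, Theorem 4.3.13]. □

*Remark 4.1.* We do not claim an exact comparison of $\rho$ with a threshold. Already for $r=1$ we have $\rho=\sum_i\|A_i\|$, so exact comparison contains the sum-of-square-roots problem.

## 5 Sums of Semialgebraic Functions

Section 4 used the fact that polynomials of low degree can be added without increasing the degree. It also used the explicit formula for the square root. We now obtain polynomial approximations without any such formula, working with one variable at a time.

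### 5.1 One Variable

**Definition 5.1.** Let $Z_0\subset\mathbb C$ be finite and let $D\ge1$ be an integer. A function $f:[0,1]\to[-1,1]$ is *$(Z_0,D)$-regular* if the following holds on every open interval $J\subset[0,1]$ that avoids $Z_0$. The function is real analytic on $J$, and it continues analytically from $J$ along every path in $\mathbb C\setminus Z_0$. The continuations give at most $D$ germs at each point, and none of them takes the value $2$ or $-2$.

We use Schottky's theorem [8, Chapter XII] in the following form. There is an absolute constant $C\ge1$ with this property: if $g$ is holomorphic in an open disc, omits the values $\pm2$, and has $|g|\le1$ at the center, then $|g|\le C$ on the closed concentric disc of half the radius.

Given an integer $N\ge1$, put

$$\lambda=\tfrac{17}{16},\qquad j_0=17D(3N+13),\qquad X=\{0,1\}\cup\operatorname{Re}Z_0,\qquad Z=Z_0\cup X.$$

The set of *breakpoints* is

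$$B=[0,1]\cap\Big(\Big\{\tfrac{x+x'}2:x,x'\in X\Big\}\cup\big\{x\pm\lambda^j|z-x|:\ x\in X,\ z\in Z,\ |j|\le j_0\big\}\Big).\tag{7}$$

Its cardinality is bounded independently of how close the points of $Z$ are to each other. This is what allows discontinuous functions later on.

**Lemma 5.1.** *Let $f$ be $(Z_0,D)$-regular. On every open interval $I\subset[0,1]\setminus B$, the function $f$ is within $3C\,8^{-N}$ of a real polynomial of degree less than $N$.*

*Proof.* Write $I=(\alpha,\beta)$. The set $B$ contains $X\cap[0,1]$ and the midpoints. Hence $I$ lies in one half of a component $J=(x,x^+)$ of $[0,1]\setminus X$. By reflection we may assume that it lies in the left half. The real part of every point of $Z$ belongs to $X$, so $\operatorname{dist}(t,Z)=t-x$ for all $t\in[\alpha,\beta]$.

*Case 1: some $t\in I$ and $z\in Z\setminus\{x\}$ satisfy $\lambda^{-j_0}\le(t-x)/|z-x|\le\lambda^{j_0}$.*

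Then $I$ lies between two consecutive points $x+\lambda^j|z-x|$ and $x+\lambda^{j+1}|z-x|$. Thus $R=\alpha-x$ is positive and $\beta-\alpha\le R/16$. The disc of radius $R$ about $\alpha$ avoids $Z$, so $f$ extends holomorphically to it and omits $\pm2$ there.

By Schottky's theorem and Cauchy's estimate, the $k$th Taylor coefficient at $\alpha$ is at most $C(2/R)^k$ in absolute value. The Taylor polynomial of degree $N-1$ therefore has error at most $C\sum_{k\ge N}8^{-k}\le2C\,8^{-N}$ on $I$.

*Case 2: there is no such pair.* We show that $f$ is nearly constant on $I$.

Since $\ln\lambda\ge1/17$, we have $j_0\ln\lambda>3ND+4\pi D$. Let $W$ be the open interval of real numbers at distance less than $j_0\ln\lambda$ from $\{\ln(t-x):t\in I\}$. By assumption, $x+e^w\notin Z$ whenever $\operatorname{Re}w\in W$. In particular, the real interval $x+e^W$ avoids $X$ and contains $I$, so it lies in $J$.

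The strip $W+i\mathbb R$ is simply connected. Hence $f(x+e^w)$ extends from $W$ to a holomorphic function $g$ on the strip. It omits $\pm2$, and $|g|\le1$ on $W$.

Two of the $D+1$ functions $g(w+2\pi ik)$, $k=0,\dots,D$, must coincide. So $g$ has a period $2\pi i\mu$ with $1\le\mu\le D$, and it has a Laurent expansion

$$g(w)=\sum_{k\in\mathbb Z}c_ke^{kw/\mu}.$$

Fix $t\in I$ and put $w_0=\ln(t-x)$. The discs of radius $4\pi D$ about the two real points $w_0\pm3ND$ lie in the strip. By Schottky's theorem, $|g|\le C$ on the two segments $w_0\pm3ND+i[0,2\pi\mu]$. Compute $c_k$ by integrating over the right segment if $k>0$ and over the left one if $k<0$. This gives

$$|c_ke^{kw_0/\mu}|\le Ce^{-3ND|k|/\mu}\le C\,8^{-N|k|}.$$

Summing over $k\neq0$ yields $|f(t)-c_0|\le3C\,8^{-N}$. The constant $c_0$ does not depend on $t$, and we may replace it by its real part. □

### 5.2 Interpolation with Parameters

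Write $u=(u',t)\in[0,1]^{d-1}\times[0,1]$, and identify $\mathbb C$ with $\mathbb R^2$.

**Lemma 5.2.** *Fix $d\ge1$. Given explicit functions $f_1,\dots,f_m:[0,1]^d\to[-1,1]$, one can compute in polynomial time an integer $D$ of polynomial magnitude and an explicit subset of $[0,1]^{d-1}\times\mathbb C$ with finite fibers $Z_0(u')$, such that $f_i(u',\cdot)$ is $(Z_0(u'),D)$-regular for every $i$ and every $u'$.*

*Proof.* See Appendix A. □

Let $\ell_1,\dots,\ell_N$ be the Lagrange polynomials of the nodes $\theta_k=k/(N+1)$, $k=1,\dots,N$. For $s\in[0,1]$, the $j$th nearest node is within $j/(N+1)$ of $s$. Therefore $|\ell_k(s)|\le N!/((k-1)!(N-k)!)$, and

$$1+\sum_{k=1}^N|\ell_k(s)|\le1+N2^{N-1}\le4^N.\tag{8}$$

**Lemma 5.3.** *Fix $d\ge1$. Given explicit $f_1,\dots,f_m:[0,1]^d\to[-1,1]$ and $L$, put $N=L+\lceil\log_2(3C)\rceil$. One can compute in polynomial time a list of pairs of explicit functions $\alpha_a,\beta_a:[0,1]^{d-1}\to[0,1]$, with $\alpha_a\le\beta_a$, that has the following properties. Write*

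$$t_a(u',s)=\alpha_a(u')+s\big(\beta_a(u')-\alpha_a(u')\big),\qquad g_{iak}(u')=f_i\big(u',t_a(u',\theta_k)\big).$$

*(i) For every $u'$, the sets $\{t_a(u',s):0<s<1\}$ cover $[0,1]$, and $\sum_a(\beta_a(u')-\alpha_a(u'))=1$.*

*(ii) For all $i$, $a$, $u'$ and $0<s<1$,*

$$\Big|f_i\big(u',t_a(u',s)\big)-\sum_{k=1}^Ng_{iak}(u')\ell_k(s)\Big|\le2^{-L}.$$

*The functions $g_{iak}$ are explicit and computable in polynomial time.*

*Proof.* Take $D$ and $Z_0(u')$ from Lemma 5.2, and define $B(u')$ by (7). The set $\mathcal B=\{(u',t):t\in B(u')\}$ is a union of $O(j_0)$ sets. Each is defined by a first-order formula of polynomial length with a fixed number of variables. Indeed, a breakpoint involves at most two points of $Z_0(u')$, and $\lambda^j$ has $O(j_0)$ bits. By Fact 2.1 we can compute $\mathcal B$ and a cylindrical decomposition of $[0,1]^d$ adapted to it.

Let $a$ range over the cells. The nonempty fibers of the cells over $u'$ are points or open intervals, and they partition $[0,1]$. Let $\alpha_a(u')$ and $\beta_a(u')$ be the infimum and supremum of the fiber of cell $a$, and set both to $0$ if that fiber is empty. These functions are explicit, and (i) holds.

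If $\alpha_a(u')=\beta_a(u')$, the function of $s$ in (ii) is constant and interpolation is exact. Otherwise the fiber is an open interval. It avoids $B(u')$, because $B(u')$ is finite and the decomposition is adapted to $\mathcal B$. By Lemma 5.1, the function of $s$ is within $3C\,8^{-N}$ of a polynomial of degree less than $N$. By (8), its interpolation error is at most $4^N\cdot3C\,8^{-N}\le2^{-L}$.

Finally, each $g_{iak}$ is a composition of a fixed number of explicit functions. □

### 5.3 Simultaneous Polynomial Charts

The coefficients $g_{iak}$ are again explicit functions bounded by $1$, and they have one variable fewer. We can therefore iterate.

**Proposition 5.4.** *Fix $d\ge0$. Given explicit $f_1,\dots,f_m:[0,1]^d\to[-1,1]$ and $L$, one can compute in polynomial time explicit maps $\varphi_c:(0,1)^d\to[0,1]^d$ whose images cover $[0,1]^d$, and rational polynomials $p_{ci}$, such that*

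$$|f_i(\varphi_c(s))-p_{ci}(s)|\le2^{-L}\qquad\text{for all }c,\ i\text{ and }s\in(0,1)^d.$$

*Proof.* We use induction on $d$. For $d=0$ the $f_i$ are real algebraic numbers, and Fact 2.1(iii) applies.

For $d\ge1$, apply Lemma 5.3 with $L+1$ in place of $L$. For each $a$, apply the induction hypothesis to the $mN$ functions $g_{iak}$, with accuracy $2^{-L-1}4^{-N}$. Let $\psi$ be one of the resulting maps, and let $q_{ik}$ be its polynomials. For $s=(s',s_d)$ define

$$\varphi(s)=\big(\psi(s'),\ t_a(\psi(s'),s_d)\big),\qquad p_i(s)=\sum_{k=1}^Nq_{ik}(s')\ell_k(s_d).$$

By Lemma 5.3(ii) and (8),

$$|f_i(\varphi(s))-p_i(s)|\le2^{-L-1}+4^N\cdot2^{-L-1}4^{-N}=2^{-L}.$$

To check the covering, take any $(u',t)$. Lemma 5.3(i) gives $a$ and $s_d$ with $t=t_a(u',s_d)$. The maps constructed for this $a$ cover $[0,1]^{d-1}$, so $u'=\psi(s')$ for one of them.

The algorithm makes polynomially many calls in dimension $d-1$, each with an input of polynomial length and an accuracy of $O(L)$ bits. Since $d$ is fixed, the total time is polynomial. □

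### 5.4 The Elimination Theorem

**Theorem 5.5.** *Fix $d\ge1$ and $\kappa$. Given a nested expression $E$ of depth at most $\kappa$ in $d$ variables, and $L$, one can compute in polynomial time a bounded explicit function $g$ such that*

$$|g(u)-E(u)|\le2^{-L}\qquad\text{for every }u\in[0,1]^d.$$

*In particular, if $E$ has no free variables, its value can be computed within $2^{-L}$ in polynomial time.*

*Proof.* We first treat a single operation applied to bounded explicit functions. Products of two functions, suprema and infima are handled exactly by Fact 2.1.

*Sums.* Given $f_1,\dots,f_m$, compute an integer $M\ge\max_i\sup|f_i|$ with $M\ge1$. Apply Proposition 5.4 to the functions $f_i/M$ with accuracy $2^{-L}/(mM)$. Define

$$\Gamma=\bigcup_c\Big\{\Big(\varphi_c(s),\ M\sum_{i=1}^mp_{ci}(s)\Big):\ s\in(0,1)^d\Big\}.$$

The inner sum is a single polynomial of polynomial size. Hence each set in the union is defined with a fixed number of variables, and $\Gamma$ can be computed in polynomial time. Every $u\in[0,1]^d$ occurs in some pair $(u,y)\in\Gamma$, and every such pair satisfies $|y-\sum_if_i(u)|\le2^{-L}$. The function $g(u)=\sup\{y:(u,y)\in\Gamma\}$ has the required properties.

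*Integrals.* After scaling and permuting the variables, consider $\int_0^1f_1(u',t)\,dt$ with $|f_1|\le1$. Apply Lemma 5.3 with $L+1$, and put $\omega_k=\int_0^1\ell_k(s)\,ds\in\mathbb Q$. Parts (i) and (ii) give

$$\Big|\int_0^1f_1(u',t)\,dt-\sum_a\sum_{k=1}^N\omega_k\big(\beta_a(u')-\alpha_a(u')\big)g_{1ak}(u')\Big|\le2^{-L-1}.$$

The double sum has polynomially many bounded explicit terms. We approximate it within $2^{-L-1}$ by the previous case.

*General expressions.* We use induction on $\kappa$. Since the depth is fixed, all subexpressions have a computable bound of polynomial bit length. Suprema, infima and integrals do not increase a uniform error. A sum of $m$ terms multiplies it by at most $m$, and a product multiplies it by a number of polynomial bit length.

It therefore suffices to replace the operands of the outermost operation by explicit functions, with $L$ increased by a polynomial in the input length, and to apply the single-operation case. Each of the $\kappa$ levels increases the size and the time polynomially. □

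**Corollary 5.6.** *Fix $d$. Given a nonempty explicit set $U\subseteq[0,1]^d$ and bounded explicit functions $f_1,\dots,f_m$ on $[0,1]^d$, one can compute in polynomial time a real algebraic point $u\in U$ with*

$$\sum_if_i(u)\ge\sup_U\sum_if_i-2^{-L}.$$

*Proof.* Approximate the sum by $g$ within $2^{-L}/3$. By Fact 2.1, compute a point of $U$ at which $g$ is within $2^{-L}/3$ of $\sup_Ug$. □

Theorem 5.5 also applies to (2) and to the problems of Section 3.3. Thus, for fixed $r$, the maximum of any polynomial $G(\sum_iA_ix_i)$ over a product of balls can be computed within $2^{-L}$ in polynomial time. This includes indefinite quadratic objectives of fixed rank with an arbitrary linear term.

## 6 Sparse Polynomial Programs

Consider the problem

$$\max\{P(x):\ g_l(x)\ge0,\ l=1,\dots,q,\ \ x\in[0,1]^n\},\tag{SP}$$

where $P$ and the $g_l$ are polynomials. Equations are written as pairs of inequalities. In the *interaction graph*, two variables are adjacent if they occur in the same monomial of $P$ or in the same constraint.

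A graph has *treedepth* at most $\tau$ if its vertices can be arranged in a rooted forest, with at most $\tau$ vertices on each path from a root to a leaf, so that every edge joins a vertex to one of its ancestors. A scenario tree with a fixed number of stages and of variables per node gives bounded treedepth, however many scenarios it has.

A graph of treedepth at most $\tau$ has no path on $2^\tau$ vertices [17, Chapter 6]. Depth-first search therefore finds a forest with the ancestor property and height less than $2^\tau$.

**Theorem 6.1.** *Fix $\tau$. For instances of (SP) whose interaction graph has treedepth at most $\tau$, there is a polynomial-time algorithm that decides feasibility exactly. If the instance is feasible, it returns an exactly feasible point $x$ with $P(x)\ge Opt(SP)-2^{-L}$. Each coordinate of $x$ is given as a real algebraic number.*

*Proof.* Take a depth-first forest, and discard the constant term of $P$. The variables of a monomial or of a constraint form a clique, so they lie on one path from a root. Assign the monomial or constraint to the deepest of its variables. Constraints without variables are checked directly.

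Let $M\ge1$ be an integer bounding the sum of the absolute values of the coefficients of $P$. Let $f_v$ be the sum of the monomials assigned to $v$, minus $3M$ if some constraint assigned to $v$ is violated. This is a bounded explicit function of $x_v$ and its ancestors.

The function $F=\sum_vf_v$ equals $P\ge-M$ at feasible points, and it is at most $-2M$ at infeasible points. Define, from the leaves upward,

$$U_v=f_v+\sum_{c\text{ child of }v}V_c,\qquad V_v=\sup_{x_v\in[0,1]}U_v.$$

Then $\sup F$ is the sum of $V_v$ over the roots.

Rename each variable by its depth in the forest. Each $U_v$ is then a nested expression with fewer than $2^\tau$ variables and depth less than $2^{\tau+1}$. By Theorem 5.5 we compute explicit functions $\tilde U_v$ within $\eta=2^{-L}/(3n)$ of the $U_v$.

Now proceed from the roots downward. With the ancestors of $v$ fixed, choose an algebraic $x_v$ at which $\tilde U_v$ is within $\eta$ of its supremum over $x_v$. Each coordinate results from fewer than $2^\tau$ successive applications of Fact 2.1, so this takes polynomial time.

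At the resulting point, $U_v\ge V_v-3\eta$ for every $v$. Hence

$$F(x)=\sum_v\Big(U_v-\sum_{c\text{ child of }v}V_c\Big)\ge\sum_{v\text{ root}}V_v-3n\eta=\sup F-2^{-L}.$$

If (SP) is feasible, then $F(x)\ge-M-\frac12>-2M$. So $x$ is feasible and has the claimed value.

It remains to test whether $x$ is feasible. This can be done exactly, because each constraint involves fewer than $2^\tau$ coordinates. If the test fails, the instance is infeasible. □

The following converse is a known type of reduction (compare [3, 6]). We include it for completeness.

**Proposition 6.2.** *Approximating $Opt(SP)$ within $2^{-L}$ is NP-hard, even if the interaction graph is a path, $P$ has degree four, and the box is the only constraint.*

*Proof.* Take a SUBSET-SUM instance with positive integers $a_1,\dots,a_k$ and target $a_0$. Put $y_j=x_j\sum_{i=1}^ka_i$ for $j=0,\dots,k$, and $\Delta_j=y_j-y_{j-1}$. Let

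$$P=-y_0^2-(y_k-a_0)^2-\sum_{j=1}^k\Delta_j^2(\Delta_j-a_j)^2 .$$

If the instance has a solution, the maximum of $P$ is $0$.

Conversely, suppose that $P(x)>-\eta^2$ with $\eta=1/(2k+2)$. Since $\max\{|\Delta_j|,|\Delta_j-a_j|\}\ge\frac12$, each $\Delta_j$ is within $2\eta$ of $0$ or of $a_j$. Also $|y_0|<\eta$ and $|y_k-a_0|<\eta$. So some subset sum differs from $a_0$ by less than $(2k+2)\eta=1$, and hence equals it. □

**Corollary 6.3.** *Assume P ≠ NP, and let $\mathcal G$ be a class of graphs closed under taking subgraphs. The optimal value of feasible instances of (SP) with interaction graph in $\mathcal G$ can be computed within $2^{-L}$ in polynomial time if and only if $\mathcal G$ has bounded treedepth.*

*Proof.* Sufficiency is Theorem 6.1. If the treedepth is unbounded, so is the height of the depth-first forests. The graphs in $\mathcal G$ then contain arbitrarily long paths, so $\mathcal G$ contains every path, and Proposition 6.2 applies. □

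**Conclusions.** For a fixed rank, problem (PN) and the minimax linear filter can be solved to any accuracy in polynomial time. The underlying reason is that, in fixed dimension, a long sum of bounded semialgebraic functions is uniformly close to a semialgebraic function of polynomial size, although its exact degree may be exponential.

The algorithms have not been implemented. The exponent in Theorem 5.5 grows rapidly with the dimension and the depth, and we have not tried to optimize it. It would be useful to know whether the explicit exponent of Theorem 4.1 extends to general sums.

## A Proof of Lemma 5.2

Let $\mathcal Q$ be the set of polynomials $Q(u',t,y)$ that occur in the descriptions of the graphs of the $f_i$. Let $D\ge1$ bound their degrees in $y$. A *truncation* of $Q$ is obtained by deleting all terms whose degree in $y$ exceeds some value. Let $\mathcal S$ consist of the following polynomials in $(u',t)$:

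- all coefficients, with respect to $y$, of the members of $\mathcal Q$;
- all principal subresultant coefficients, with respect to $y$, of the pairs $(R,\partial_yR)$ and $(R,R')$, where $R$ and $R'$ are truncations of members of $\mathcal Q$;
- the polynomials $Q(u',t,2)$ and $Q(u',t,-2)$ for $Q\in\mathcal Q$.

The first two items form the usual projection set of cylindrical decomposition. For fixed $d$, the set $\mathcal S$ is computable in polynomial time [2, Chapter 11]. Define

$$Z_0(u')=\{t\in\mathbb C:\ S(u',t)=0\text{ for some }S\in\mathcal S\text{ with }S(u',\cdot)\not\equiv0\}.$$

This is an explicit condition on $(u',\operatorname{Re}t,\operatorname{Im}t)$, and every fiber is finite. Fix $u'$ and write $\Omega=\mathbb C\setminus Z_0(u')$. Each $S(u',\cdot)$ is either identically zero or has no zero in $\Omega$.

*Complex roots.* Let $Q\in\mathcal Q$ satisfy $Q(u',\cdot,\cdot)\not\equiv0$. The coefficients of $Q$ determine the degree of $Q(u',t,\cdot)$. The subresultant coefficients determine the degree of its greatest common divisor with its derivative. Both degrees are therefore constant for $t\in\Omega$, and so is the number of distinct complex roots.

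By continuity of the roots, a root of multiplicity $\mu$ cannot split as $t$ varies in $\Omega$. It is a simple root of $\partial_y^{\mu-1}Q$, so it is locally holomorphic in $t$. Thus the distinct roots form an unramified covering of $\Omega$ with at most $D$ sheets. Each local root function continues along every path in $\Omega$, and different local root functions never take the same value at the same point.

*The graph of $f_i$.* Let $J\subset[0,1]$ be an open interval that avoids $Z_0(u')$. All members of $\mathcal S$ have constant sign on $\{u'\}\times J$. We apply the delineability theorem [2, Theorem 5.16]. It states that the real roots of those $Q$ that do not vanish identically form continuous functions $\xi_1<\dots<\xi_k$ on $J$. Moreover, every member of $\mathcal Q$ has constant sign on each of their graphs and on each complementary band.

The graph of $f_i(u',\cdot)$ over $J$ is a union of such pieces, and it has exactly one point over each $t$. It is therefore one of the graphs $\xi_j$. So $f_i(u',\cdot)$ is a continuous root of some $Q$ with $Q(u',\cdot,\cdot)\not\equiv0$. By the previous step it is real analytic on $J$, and it continues along every path in $\Omega$ with at most $D$ germs at each point.

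*Omitted values.* If $Q(u',\cdot,2)\not\equiv0$, this polynomial has no zero in $\Omega$, so no root takes the value $2$. Otherwise the constant $2$ is itself a root function. It differs from every continuation of $f_i(u',\cdot)$, because $|f_i|\le1$ on $J$. Since different root functions never meet, no continuation takes the value $2$. The same argument applies to $-2$. □
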